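# Secrets, Signals and the Cost of Sampling in Extensive Games with a Fixed Observation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantees for Monte Carlo counterfactual regret minimization (MCCFR) and its successors grow with the number of information sets. We ask how many payoffs really have to be inspected. We study two-player zero-sum games with perfect recall, a fixed number of moves, history-independent action sets, independent chance moves, and an arbitrary fixed pattern of who sees which move. We define a constant $\kappa$ of the game, in which private information counts only up to the capacity of the actions that could signal it. A nested form of MCCFR estimates the value, or plays an $\epsilon$-equilibrium, with $\kappa\cdot\mathrm{poly}(\log|Z|,1/\epsilon)$ payoff queries, where $Z$ is the set of terminal histories. Conversely, for every pattern and every $\delta>0$, one can insert a bounded number of moves of polylogarithmic size so that $\kappa$ changes only polylogarithmically and $\kappa^{1-\delta}$ queries are necessary at inverse-polylogarithmic accuracy. Up to such small moves, this determines the query exponent of every pattern.

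## 1 Introduction

Counterfactual regret minimization (CFR) [1] computes approximate equilibria by repeatedly traversing a game tree. Lanctot and colleagues [2] showed that the traversals can be sampled. In a balanced game, an iteration of their external-sampling MCCFR touches about the square root of the tree. The benefit varied widely across their test games, and they asked which properties of a game account for this.

Later work reduced the total number of samples to nearly linear in the number of *sequences*, that is, pairs of an information set and an action. For learning from sampled plays, this is optimal in the worst case over games of a given size [3, 4, 5]. It does not tell us what a particular information structure costs. An $n\times n$ matrix game can be solved approximately from $\tilde O(n)$ entries [6], while a perfect-information game of fixed depth requires a constant fraction of its leaves [7, 8]. Public chance moves cost almost nothing [9, 10], and particle methods remove direct dependence on the number of hidden states [11]. Zhang and Sandholm [12] study how little of a tree can certify an equilibrium, and Scarf and Shapley [13] give a recursion for games with delayed observation. None of these results determines the cost when players hold large secrets and can signal them through their actions.

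In this paper, we determine that cost for games with a fixed observation pattern. Moves may be public, private, delayed, or disclosed out of order. The answer is a constant $\kappa$, the weight of the heaviest *chain* of decisions and secrets. It never exceeds the number of sequences and is often polynomially smaller. We give an algorithm whose cost is $\kappa$ up to polylogarithmic factors at fixed depth and inverse-polylogarithmic accuracy. We then prove a lower bound with the same exponent for every pattern, after inserting a few moves of polylogarithmic size.

Two consequences show what $\kappa$ captures. A poker-like game with equally wide alternating bets costs only its betting tree, up to these factors, however many hands there are. On the other hand, a single message can be charged many times, once for each stage at which its sender's secrets are disclosed.

Our results concern exponents. The overhead grows quickly with depth, and we make no claim about practical performance.

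## 2 Background

We describe games in the manner of multi-agent influence diagrams [14].

**Definition 1** *A **game with a fixed observation pattern** has the following components:*

- *Moves $1,\dots,d$, made in this order. Move $t$ has an owner $P(t)\in\{1,2,c\}$ and a finite action set $A_t$. Moves of players 1 and 2 are **decisions**. For a set $X$ of moves, $A_X=\prod_{v\in X}A_v$. The terminal histories are $Z=A_{\{1,\dots,d\}}$, with $|Z|\ge2$.*
- *For each chance move, a known distribution of full support, independent of the history.*
- *For each decision $t$, the set $S_t\subseteq\{1,\dots,t-1\}$ of moves that it **sees**. The information sets at $t$ are the elements $I\in A_{S_t}$. We assume **perfect recall**: if $v<t$ belong to the same player, then $S_v\cup\{v\}\subseteq S_t$.*
- *Payoffs $u_1:Z\to[0,1]$ and $u_2=1-u_1$.*

The owners and the sets $S_t$ form the **pattern**. An algorithm knows everything except the payoffs, and a **query** reveals $u_1(z)$ for one $z$ of its choice.

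Mild dependence among chance moves fits this model. If the true chance probabilities are at most $\Lambda$ times those of an independent model, multiply $u_1$ by the likelihood ratio and divide by $\Lambda$. This replaces $\epsilon$ by $\epsilon/\Lambda$.

### 2.1 Strategies and Equilibria

A strategy $\sigma_i$ assigns a distribution $\sigma(\cdot|I)$ to each information set of player $i$. We write $u_i(\sigma)$ for the expected payoff under a profile $\sigma$. The **value** is $\max_{\sigma_1}\min_{\sigma_2}u_1(\sigma)$. The **exploitability** of $\sigma$ is
$$\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')-1.$$

### 2.2 Counterfactual Regret Minimization

For a finite family of profiles $\sigma^s$, the **average overall regret** of player $i$ is
$$R_i=\max_{\sigma_i^*}\ \operatorname{avg}_s\big[u_i(\sigma_i^*,\sigma^s_{-i})-u_i(\sigma^s)\big].$$
If each player privately draws $s$ uniformly and follows $\sigma_i^s$, the exploitability is $R_1+R_2$. Also, $\operatorname{avg}_s u_1(\sigma^s)$ is within $\max_iR_i$ of the value.

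The **posterior** at an information set $I$ of player $i$ weights its histories by the probabilities of the opponent's and chance's moves. Let $Q^\sigma(I,a)$ be $i$'s expected payoff when a history is drawn from the posterior, $a$ is played, and $\sigma$ is followed afterwards. Put $r^\sigma(I,a)=Q^\sigma(I,a)-\sum_{a'}\sigma(a'|I)Q^\sigma(I,a')$. Switching $i$'s decisions from $\sigma_i$ to $\sigma_i^*$ one at a time, earliest first, gives the decomposition behind CFR:
$$u_i(\sigma_i^*,\sigma_{-i})-u_i(\sigma)=\sum_{t:P(t)=i}\mathbf E_{z\sim(\sigma_i^*,\sigma_{-i})}\big[r^\sigma(z_{S_t},z_t)\big].\tag{1}$$

Our local learner is Hedge. With $n$ actions, rewards in $[0,1]$ and rate $\eta$, its total regret over $T$ rounds is at most $\ln n/\eta+\eta T/8$ [15, Theorem 2.2].

## 3 Nested Monte Carlo CFR

We define a sampling process on the whole game and then evaluate only the parts that are needed. Learners at different depths run on different time scales, a device we take from swap-regret algorithms [16, 17]. As in the Bayesian setting of [18], each learner's probability of being reached by the opponent and chance stays fixed while it learns.

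**Nested iterations.** Fix integers $T,K\ge2$ and let $\eta=\sqrt{8\ln|Z|/T}$. Iterations are indexed by $s\in[T]^d$. At decision $t$, the profile $\sigma^s$ depends only on the length-$t$ prefix $\nu=(\mu,r)$ of $s$:
$$\sigma^{(\mu,r)}(a|I)\ \propto\ \exp\Big(\eta\sum_{r'<r}\tilde Q^{(\mu,r')}(I,a)\Big).\tag{2}$$

Each such $\nu$ has an independent **seed**. It consists of a uniformly random extension $s\sqsupseteq\nu$ and a supply of uniform random numbers. The seed is shared by all $I$ and $a$. A move is drawn by applying the inverse distribution function to its random number.

To obtain $\tilde Q^\nu(I,a)$, draw a history in $I$ with the sampler below and play $a$. Finish the game under $\sigma^s$, using one new random number per remaining move, and return the payoff of $P(t)$. If the sampler fails, return 0.

**Sampling the posterior.** The **signals** to $t$ are the opponent's decisions $m_1<\dots<m_k$ in $S_t$. Put $n_l=K|A_{m_l}|$. We filter by rejection, as in [19], one signal at a time.

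For $1\le l\le k+1$ and $\iota\in[n_l]\times\dots\times[n_k]$, the **particle** $h_l(\iota)$ is built from its own random numbers as follows.

1. If $l=1$, start from the empty history. Otherwise start from the first of $h_{l-1}(1,\iota),\dots,h_{l-1}(n_{l-1},\iota)$ that has not failed and whose last move equals $I_{m_{l-1}}$. If there is none, fail.
2. Extend the history through move $m_l$, or through move $t-1$ if $l=k+1$. Copy the moves in $S_t$ from $I$, except $m_l$. Draw $m_l$ and the unseen moves from $\sigma^s$ or from chance.

The sampler returns the single particle $h_{k+1}$. It uses only strategies at moves before $t$, so its success probability $\theta^\mu(I)$ is the same for all $r$.

To see that the process is well defined, traverse the tree of prefixes depth first and reveal the seed of $\nu$ on leaving $\nu$. Then $\sigma^\nu$ is determined on entering $\nu$. Every $\sigma^s$ with $s\sqsupseteq\nu$ is determined before the seed of $\nu$ is revealed.

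**Lemma 1** *Let $\nu=(\mu,r)$. Conditioned on the seeds revealed before that of $\nu$,*
$$\mathbf E[\tilde Q^\nu(I,a)]=\theta^\mu(I)\operatorname{avg}_{s\sqsupseteq\nu}Q^{\sigma^s}(I,a).$$

**Proof:** Particles of the same stage use disjoint random numbers, so they are independent and identically distributed. By induction, a particle that does not fail has the law of the play conditioned on the entries of $I$ that it has matched or copied. Taking the first match conditions on the signal. Copying a chance move or one of the player's own moves needs no correction, because its probability does not depend on the unseen moves. Thus a successful $h_{k+1}$ follows the posterior. It is independent of $s$ and of the random numbers that finish the game. ∎

**Lazy evaluation.** To compute $\sigma^\nu(\cdot|I)$, evaluate Equation 2 recursively, generating random numbers on demand and caching all results. Each recursive call concerns a prefix entered earlier in the traversal, so the recursion ends.

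## 4 Theoretical Analysis

For decisions $t,t'$ of different players, the **capacity** $\operatorname{cap}(t,t')$ is the product of $|A_m|$ over the decisions $m\ge t$ of player $P(t)$ that lie in $S_{t'}$. An empty product is 1. The capacity counts the messages that can be sent from $t$ onward and received by $t'$.

**Definition 2** *A **chain** is a sequence of nonempty sets of moves, called **links**. Each link has one of two forms, where $U$ denotes the union of the earlier links.*

- *A **decision link** is $\{t\}$, for a decision $t$ with $U\subseteq S_t$. Its weight is $|A_t|$.*
- *A **secret link** is a set $X\subseteq S_t\setminus S_{t'}$, for decisions $t,t'$ of different players with $U\subseteq S_t\cap S_{t'}$. Its weight is $\min\{|A_X|,\operatorname{cap}(t,t')\}$.*

*The weight of a chain is the product of the weights of its links, and $\kappa$ is the largest weight of a chain.*

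The links of a chain are disjoint, and they all lie in $S_t\cup\{t\}$ for the decision $t$ of the last link. Hence $\kappa$ is at most the number of sequences.

We begin with the regret of the process and the cost of evaluating it. Let $\epsilon,p\in(0,1/2)$ and $L=d\ln(|Z|/p)/\epsilon$.

**Theorem 1** *There are $T,K\le L^{O(1)}$ such that, with probability at least $1-p$, nested MCCFR has $R_1,R_2\le\epsilon/2$.*

**Theorem 2** *With these parameters, evaluating $\sigma^\nu(\cdot|I)$ for any one $\nu$ and $I$ takes at most $\kappa L^{O(d^2)}$ queries and unit-cost operations on reals.*

A play needs at most $d$ evaluations, and $O(\epsilon^{-2}\ln(1/p))$ plays estimate $\operatorname{avg}_s u_1(\sigma^s)$ to within $\epsilon/2$. This gives our upper bound.

**Corollary 1** *In every game of Definition 1, $\kappa L^{O(d^2)}$ queries suffice to estimate the value to within $\epsilon$. The same number per play suffices to follow a profile of exploitability at most $\epsilon$. Both guarantees hold with probability at least $1-p$.*

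We now turn to the converse. Fix any pattern and integers $w_v\ge0$. For $N$ a power of two, let $G_N$ have $|A_v|=N^{w_v}$ and uniform chance moves. Then $\kappa(G_N)=N^E$ for an integer $E$ that does not depend on $N$.

**Theorem 3** *For every $\delta>0$ there is a constant $C$ such that the following holds for all large $N$. One can insert at most $5d$ moves into $G_N$, each with at most $(\log N)^C$ actions, without changing the pattern among the original moves, so that the resulting $G'_N$ has two properties:*

1. *$N^E\le\kappa(G'_N)\le N^E(\log N)^C$.*
2. *Any randomized algorithm that, for all payoffs, estimates the value of $G'_N$ to within $(\log N)^{-C}$ with probability $2/3$ makes at least $N^{E-\delta}$ queries in the worst case.*

Corollary 1 solves $G'_N$ to this accuracy with $N^{E+o(1)}$ queries, so the exponent $E$ cannot be improved. The bound extends to playing an approximate equilibrium, since self-play estimates the value.

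The difficulty lies in the secret links. The value is an average over the secret, and an average can normally be estimated from a few samples. We share one bit among $n$ numbers so that any $n/\mathrm{polylog}\,n$ of them reveal almost nothing. We then build a game whose value is that bit, in which one player questions the other about the circuit that recovers it. The proofs of all three theorems are in the appendix.

## 5 Examples

Table 1 gives $\kappa$ for several patterns. Players alternate, and a move has $A$ actions unless stated otherwise.

| | Pattern | Terminal histories | Sequences | $\kappa$ |
|---|---|---|---|---|
| 1 | $k$ public moves | $A^k$ | $A^k$ | $A^k$ |
| 2 | $k$ moves ($k$ even), each disclosed after the opponent's reply | $A^k$ | $A^{k-1}$ | $A^{k/2}$ |
| 3 | One of $M$ private hands each, then $k$ public bets | $M^2A^k$ | $MA^k$ | $A^k$ |
| 4 | As 3, followed by a binary call or fold | $M^2A^k$ | $MA^k$ | $A^k\min(M,A)$ |
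| 5 | $k$ private cards for player 1, one public message, one binary reply | $A^{k+1}$ | $A^{k+1}$ | $A^2$ |
| 6 | As 5, but the cards are shown one at a time, with a binary reply before each | $A^{k+1}$ | $A^{k+1}$ | $A^{k+1}$ |

Table 1: Game sizes and $\kappa$, up to factors depending only on $k$.

Row 2 is the disclosure rule of Latent Tic-Tac-Toe [2]. Anyone who sees a move also sees everything its owner saw, so secret links have weight 1. No chain has two consecutive moves as decision links. At fixed depth, the square-root cost of one external-sampling iteration is therefore the cost of the whole computation, up to the overhead in Corollary 1.

In row 3, a chain that takes a player's hand at bet $t$ must give up the opponent's later bets. The capacity gained is at most the weight lost, so the hands add nothing. In row 4, the last bet can signal the hand while only a binary decision is given up.

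Rows 5 and 6 differ in the timing of disclosure. In row 6, each card is a separate secret link, and all of them use the same message. The message then ends the chain as a decision link.

## 6 Conclusion

We defined a constant that governs the cost of sampling in games with a fixed observation pattern. At fixed depth, nested MCCFR attains it, and no algorithm has a better exponent once a few small moves are allowed.

Three questions remain. First, we do not know for which patterns the lower bound holds without the inserted moves. Second, the factor $L^{O(d^2)}$ would have to be reduced greatly to give a practical method. Lastly, it would be valuable to extend $\kappa$ to games with strongly correlated chance moves or with history-dependent observation.

## A Appendix

Sections A.1 and A.2 prove Theorems 1 and 2. Section A.3 gives two ways to hide a bit. Sections A.4 and A.5 build a game from them, and Section A.6 completes the proof of Theorem 3.

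### A.1 The Regret Bound

Fix a decision $t$, a prefix $\mu$ of length $t-1$, and $I,a$. For $\nu=(\mu,r)$, consider
$$\tilde Q^\nu(I,a)-\sum_{a'}\sigma^\nu(a'|I)\tilde Q^\nu(I,a')\in[-1,1].$$
By the Hedge bound, the sum of these terms over $r$ is at most $\sqrt{T\ln|Z|/2}$. Lemma 1 gives their conditional means. Apply the Azuma–Hoeffding inequality and a union bound over the at most $d|Z|T^d$ choices of $(t,\mu,I,a)$. With probability at least $1-p$, all of them satisfy
$$\theta^\mu(I)\operatorname{avg}_{s\sqsupseteq\mu}r^{\sigma^s}(I,a)\le\rho:=\sqrt{\frac{\ln|Z|}{2T}}+\sqrt{\frac{2\ln(d|Z|T^d/p)}{T}}.\tag{3}$$

Now fix $\sigma_i^*$, where $i=P(t)$. Under $(\sigma_i^*,\sigma^s_{-i})$, the law of $(z_{S_t},z_t)$ is the same for all $s\sqsupseteq\mu$. Draw $I$ from this law. Let $p_l(I)$ be the conditional probability of the signal $I_{m_l}$ given the earlier entries of $I$. There are $|A_{m_l}|$ possible signals, so $\Pr[p_l(I)<2/n_l]\le2/K$.

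Suppose $p_l(I)\ge2/n_l$ for all $l$. If stage-$l$ particles succeed with probability at least $1/2$, then each succeeds and matches $I_{m_l}$ with probability at least $1/n_l$. A particle of the next stage then succeeds with probability at least $1-1/\mathrm e>1/2$. Hence $\Pr[\theta^\mu(I)<1/2]\le2d/K$.

Average Equation 1 over $s$. Use Equation 3 when $\theta^\mu(I)\ge1/2$, and $r^\sigma\le1$ otherwise. This gives
$$R_i\le2d\rho+2d^2/K.$$
Taking $K=\lceil8d^2/\epsilon\rceil$ and $T=L^{O(1)}$ with $\rho\le\epsilon/(8d)$ proves Theorem 1. ∎

### A.2 The Cost of Lazy Evaluation

Fix all seeds. Treat $\infty$ as an extra last decision of both players, with $S_\infty=\{1,\dots,d\}$.

**Lemma 2** *Consider the sampler for $t$, $\nu$ and $I$. Let $b$ be a decision of the opponent that comes after $m_1,\dots,m_{l-1}$. Then whether $h_l(\iota)$ fails, which particles it descends from, and its entries in $S_b$ depend on $I$ only through $I_{S_t\cap S_b}$.*

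**Proof:** Use induction along the construction. An entry in $S_b$ is copied from $I$, or is a chance move fixed by its random number, or is a drawn decision $v<b$ of the opponent. In the last case it is fixed by its random number and the entries in $S_v\subseteq S_b$. Choosing a parent compares such an entry with $I_m$, for a signal $m\in S_t\cap S_b$. ∎

Call $(t,I)$ **requested** if the evaluation computes $\sigma^\nu(\cdot|I)$ for some $\nu$ of length $t$. A **view** is a set $Y=S_a\cap S_b$, where $a,b$ belong to different players and are not both $\infty$. In particular, each $S_t$ is a view.

Let $n(Y)$ be the number of distinct $I_Y$ among requested $(t,I)$ with $Y\subseteq S_t$. Let $\kappa(Y)\ge1$ be the largest weight of a chain whose links lie in $Y$. Put $\Gamma=dT^dK^d$.

**Lemma 3** *Every view satisfies $n(Y)\le(1+\Gamma)^{|Y|}\kappa(Y)$.*

**Proof:** We use induction on $|Y|$. The empty view is trivial.

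Every request made while computing $\tilde Q^\nu(I,\cdot)$ at decision $t$ agrees with $I$ on $S_t$, because a particle that disagrees is never extended. If $Y\subseteq S_t$, such a request creates no new value on $Y$. Therefore every value counted by $n(Y)$, apart from that of the initial request, arises in the computation for some $\nu$ and some requested $(t,I)$ with $Y\not\subseteq S_t$.

Fix such a $t$ and $\nu$. Let $i=P(t)$, and let $j$ be the opponent. Let $a$ and $b$ be the earliest decisions of $i$ and $j$, respectively, that see all of $Y$. Then $Y=S_a\cap S_b$ and $a>t$. Hence
$$Y':=Y\cap S_t=S_t\cap S_b$$
is a strictly smaller view. Fix also $I_{Y'}$, which has at most $n(Y')$ values. We count the resulting values on $Y$.

*Case 1: some signal to $t$ is at or after $b$.* Let $m_l$ be the first such signal. A request that sees $Y$ occurs at move $b$ or later. Its first $b-1$ moves are therefore a prefix of one of the particles $h_l(\iota)$, of which there are at most $K^d\operatorname{cap}(b,t)$. By Lemma 2, each gives just one value on $Y\subseteq S_b$.

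There are also at most $|A_X|$ values, where $X=Y\setminus S_t$. The set $X$ is a secret link for the pair $(b,t)$, and it can follow any chain in $Y'$. So the count is at most $K^d\kappa(Y)/\kappa(Y')$.

*Case 2: all signals to $t$ precede $b$.* A request that sees $Y$ occurs while building $h_{k+1}$ or finishing the game from it. By Lemma 2 the ancestry of $h_{k+1}$ is fixed, and with it the random number of every drawn move. Let $F$ be the set of $i$'s decisions in $Y\setminus S_t$. We claim that the entries in $F$ determine all entries in $Y$.

The chance moves in $Y\setminus S_t$ are already fixed. For a decision $v\in Y$ of player $j$, go through $S_v\cup\{v\}\subseteq S_b$ in order. Each of these moves is of one of four kinds:

- a move of $S_t$, which lies in $Y'$;
- a drawn chance move, which is fixed;
- a drawn decision of $j$, which is determined by earlier moves of $S_v$;
- a decision of $i$ outside $S_t$, which precedes $v<a$ and so lies in $F$.

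This proves the claim. The members of $F$, in order, can follow any chain in $Y'$ as decision links. So the count is at most $|A_F|\le\kappa(Y)/\kappa(Y')$.

There are at most $dT^d$ pairs $(t,\nu)$. Hence $n(Y)\le1+\Gamma(1+\Gamma)^{|Y|-1}\kappa(Y)$, which gives the lemma. ∎

**Proof of Theorem 2:** Each cached $\tilde Q^\nu(I,a)$ uses at most one query. Since $\kappa(S_t)|A_t|\le\kappa$, the number of queries is at most
$$\sum_tT^d\,n(S_t)\,|A_t|\le dT^d(1+\Gamma)^d\kappa=\kappa L^{O(d^2)}.$$

For the running time we also share particles. Store the parent of $h_l(\iota)$ and its entries in $S_{m_l}\cup\{m_l\}$. By Lemma 2, these can be cached under the key $(t,\nu,l,\iota,I_{S_t\cap S_{m_l}})$. For given $t,\nu,l$ there are at most $n(S_t\cap S_{m_l})K^d\operatorname{cap}(m_l,t)$ keys. This is at most $\kappa L^{O(d^2)}$, because $m_l,\dots,m_k$ can follow any chain in $S_t\cap S_{m_l}$ as decision links.

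For each group $h_l(\cdot,\iota)$, store the first particle ending in each action. Choosing a parent is then a lookup, and a full history is recovered from $I$ and the ancestors' random numbers. ∎

### A.3 Sharing a Bit

A **sharing** maps a bit $b$ to a random list of **shares**. It is **$(q,\Delta)$-private** if, for every algorithm that reads at most $q$ shares adaptively, the probabilities of output 1 under $b=0$ and $b=1$ differ by at most $\Delta$.

The **needle sharing** draws independent uniform positions $x_1,\dots,x_\lambda\in[n]$ and uniform bits $c_1,\dots,c_\lambda$ of parity $b$. Share $(\alpha,c,x)$ is 1 if $(c,x)=(c_\alpha,x_\alpha)$, and 0 otherwise.

**Lemma 4** *The needle sharing is $(q,(q/n)^\lambda)$-private.*

**Proof:** Let each read reveal both $(\alpha,0,x)$ and $(\alpha,1,x)$. Any $\lambda-1$ of the bits $c_\alpha$ are uniform, so the two experiments can be coupled to agree until all $\lambda$ positions have been hit. Fix the bits and the algorithm's randomness. The times of the first hits determine the transcript, and hence the positions. So at most $q^\lambda$ of the $n^\lambda$ position vectors are hit completely. ∎

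The second sharing encodes the bit in a shifted Gaussian comb, as in [20], and hides it behind a Hadamard transform, as in Forrelation [21]. The analysis combines Fourier smoothing [22] with Maurey's sampling argument [23].

Let $n=2^D$, and index coordinates by $x\in\{0,1\}^D$. For $1\le e\le D$, the **gate** $(e,x)$ acts on the pair consisting of $x$ and $x$ with bit $e$ flipped. It maps these two entries of a vector $y^{e-1}$ to the same two entries of $y^e$ by the orthogonal matrix
$$W=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Then $y^D=Hy^0$ and $y^0=Hy^D$, where $H$ is orthogonal with entries $\pm n^{-1/2}$.

Let $\psi$ be the sum of the normal densities of standard deviation $1/D$ centered at the integers. Its Fourier coefficients are $\exp(-2\pi^2k^2/D^2)$. The **comb sharing** draws the entries of $y^D$ independently, with density proportional to
$$\exp\big(-y^2/(2D^6)\big)\,\psi(y-b/2).$$
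Its shares are the entries of $y^0$. Call the outcome **regular** if every entry of $y^D$ is within $1/8$ of $\mathbf Z+b/2$, and every entry of every $y^e$ lies in $[-R,R]$, where $R=D^5$.

**Lemma 5** *For large $D$, the comb sharing conditioned on being regular is $(n/D^8,\exp(-\Omega(D^2)))$-private.*

**Proof:** First ignore the conditioning. Let $J$ be a set of at most $n/D^8$ coordinates, and let $\Pi$ be the orthogonal projection onto the span of those rows of $H$.

Relative to the Gaussian with independent entries of variance $D^6$, the unnormalized density of $y^D$ is $\prod_x\psi(y^D_x-b/2)$. Expand it in a Fourier series and take the Gaussian conditional expectation given $y^0_J$. The result differs from 1, at every point, by at most
$$\Sigma_J=\sum_{k\in\mathbf Z^n\setminus\{0\}}\exp\big(-2\pi^2\|k\|^2/D^2-2\pi^2D^6\|k-\Pi k\|^2\big).$$

An integer vector with $\|k\|^2\le r$ is a sum of $\lfloor r\rfloor$ terms, each zero or a signed unit vector. So there are at most $(3n)^r$ such vectors. Group the vectors $k$ by $r=\|k\|^2$. Those with $\|k-\Pi k\|^2>r/D^4$ contribute at most
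$$\sum_{r\ge1}(3n)^r\exp(-2\pi^2D^2r)=\exp(-\Omega(D^2)).$$

Consider one of the remaining vectors. Each signed unit vector has projection of squared length $|J|/n\le D^{-8}$. Thus $r/2\le\|\Pi k\|^2\le r^2D^{-8}$, and so $r\ge D^8/2$.

Sample $m=\lceil r/D^4\rceil\le2r/D^4$ of the $r$ terms of $k$ with replacement, project their sum, and multiply by $r/m$. The result has mean $\Pi k$ and mean squared error at most $r^2D^{-8}/m\le r/D^4$. So $k$ lies within $2\sqrt r/D^2$ of one of at most $(3n)^m$ centers.

Two integer vectors this close to the same center differ by a vector of squared length at most $16r/D^4$. The number of remaining vectors with a given $r$ is therefore at most $(3n)^{18r/D^4}=\exp(O(r/D^3))$. Their total contribution is at most $\sum_{r\ge D^8/2}\exp(-\pi^2r/D^2)$.

Hence $\Sigma_J\le\exp(-\Omega(D^2))$, uniformly in $J$. The case $J=\emptyset$ controls the normalizing constant. For a deterministic algorithm, the event that it reads exactly $J$ and outputs 1 depends only on $y^0_J$. Summing over $J$, its probability of output 1 is within a factor $1\pm\exp(-\Omega(D^2))$ of that under the Gaussian, for either $b$.

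Finally we bound the probability of an irregular outcome. We have $\psi=O(D)$ everywhere, and $\psi\le\exp(-\Omega(D^2))$ at distance at least $1/8$ from $\mathbf Z$. So, except with probability $\exp(-\Omega(D^2))$, all entries of $y^D$ are within $1/8$ of $\mathbf Z+b/2$ and have magnitude at most $D^4$. Given the magnitudes, their signs are independent and uniform. Each $y^e_x$ is the inner product of $y^D$ with a unit vector, so Hoeffding's inequality gives $\Pr[|y^e_x|>R]\le2\exp(-D^2/2)$ on this event. By a union bound, conditioning on regularity changes the law by at most $\exp(-\Omega(D^2))$. ∎

Sharings compose by a standard simulation, of the kind used in [24].

**Lemma 6** *Take a $(q,\Delta)$-private sharing with $m$ binary shares, and share each of these independently by a $(q',\Delta')$-private sharing. The result is $(qq',\Delta+2m\Delta')$-private.*

**Proof:** Answer the first $q'$ reads in each inner list as though its bit were 0. At the next read, look up the true bit and continue from its distribution conditioned on the answers so far, or arbitrarily if those are impossible. This simulation reads at most $q$ outer shares. Replacing one true list by its simulation changes the law of the transcript by at most $\Delta'$ in total variation. Make all $m$ replacements for each value of $b$. ∎

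### A.4 The Hard Game

We may assume $E>0$ and $\delta<1$. Take a chain of weight $N^E$ and delete its links of weight 1. Let the remaining links be $1,\dots,k$, where link $l$ has weight $n_l\ge N$. Write $t_l$, and for a secret link $t'_l$, for the decisions in Definition 2. Call $P(t_l)$ the **owner** of the link, and $P(t'_l)$ the **responder**.

For a secret link $X$, replace $t_l$ by the owner's earliest decision that sees $X$ and all earlier links. This cannot reduce the capacity. The decisions counted in $\operatorname{cap}(t_l,t'_l)$ form the link's **channel**. Since the capacity exceeds 1, we have $t_l<t'_l$. Hence all decisions in $X$ belong to the owner.

Any decision of the responder that sees $X$ comes after $t'_l$. Together with the choice of $t_l$, this shows that $t_1\le\dots\le t_k$. The moves of a link precede its own channel and the channels of later links. They may lie in the channel of an earlier link.

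**Contexts and winners.** We define a tree of **contexts** with levels $1,\dots,k+1$. Each context has a **winner**. At a context of level $l\le k$, let $b=1$ if the owner of link $l$ is its winner, and $b=0$ otherwise. Share $b$ into binary shares, independently at each context. Each share gives a child context, which that owner wins exactly when the share is 1.

- A decision link uses the needle sharing with $n=n_l$ and $\lambda=\lceil2k(E+1)/\delta\rceil$.
- A secret link uses the regular comb sharing with $2^D=n_l$. Let $\mathcal G$ be the multiples of $\gamma=(\log_2N)^{-C'}$ in $[-R,R]$, for an integer $C'$ chosen later. For $v\in\mathcal G$, the binary share $(x,v)$ is 1 exactly when $y^0_x$ rounds to $v$.

Play starts at the root context. Each link either **ends** the descent or passes to a child context. Moves are still made after the descent ends, but the later links no longer affect the payoff.

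We define scores $V_l$, which sum to 1 over the two players. At level $k+1$ the winner scores 1. In the formulas below, both $V_l$ and $V_{l+1}$ are scores of the owner of link $l$. The inserted moves of link $l$ go immediately before $t_l$, in order of $l$, except for the responder's answer.

**Decision links.** Insert two public moves. The owner announces bits $\hat c_1,\dots,\hat c_\lambda$ of parity 1, and then chance draws a uniform $\alpha\in[\lambda]$. At $t_l$ the owner picks $x\in[n_l]$. Play passes to the child $(\alpha,\hat c_\alpha,x)$, and
$$V_l=\lambda V_{l+1}-(\lambda-1).$$

**Secret links.** Here the responder answers a question without knowing how the answer will be used, an idea from refereed games [25]. Regard actions as bit strings, and let $x$ be the first $D$ bits of the moves in $X$. Insert five moves:

1. Chance draws a uniform layer $e\in\{0,\dots,D\}$.
2. The owner picks $v\in\mathcal G$.
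3. Chance draws a uniform direction, forward or backward.
4. The owner publicly announces a label in $[D]$.
5. Immediately before $t'_l$, the responder publicly gives an answer $a\in\mathcal G^2$.

The owner sees moves 1–3 at once. The responder sees them only after $t'_l$. The score $V_l$ is $2(D+1)$ times the entry in the following table.

| Direction and layer | Gate to ask about | Entry |
|---|---|---|
| forward, $e<D$ | $(e+1,x)$ | $64(a_x-v)^2$ |
| forward, $e=D$ | none | $\operatorname{dec}(v)$ |
| backward, $e>0$ | $(e,x)$ | $-64((Wa)_x-v)^2$ |
| backward, $e=0$ | none | $256R^2(V_{l+1}-1)$ |

The answer $a$ is read as the two inputs of the gate, and the subscript $x$ selects the entry at position $x$. The value $\operatorname{dec}(v)$ is 1 if $v$ is nearer to $\mathbf Z+1/2$ than to $\mathbf Z$, and 0 otherwise. The last row passes to the child $(x,v)$. The other rows end the descent.

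To **ask** about gate $(e',x)$, the owner must announce the label $e'$ and send $x$, with bit $e'$ cleared, in the first $D$ bits of the channel. If the owner is required to ask and does not, the entry is $-1000R^2$. This is lower than any entry obtainable by asking.

The channel is used for asking only when the descent ends. This is why several links can share it.

**The resulting pattern.** Each inserted decision sees the same original moves as the decision $t_l$ or $t'_l$ that it precedes, which we call its **host**. Players remember everything they have seen. This defines $G'_N$.

At every inserted decision of link $l$, and at $t_l$, the mover knows whether the descent has reached level $l$, and in which context. Indeed, the mover sees the earlier links by Definition 2. If the mover was the responder of an earlier secret link, seeing that link places the decision after its $t'$, so its inserted moves are visible too.

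### A.5 The Value of the Hard Game

Fix the outcome of all sharings. A player's **honest strategy** is as follows.

- At a reached decision link that they own, announce the true bits, flipping the first if $b=0$. Then pick $x_\alpha$.
- At a reached secret link that they own, let $v$ be the rounding of $y^e_x$, and ask whenever required. When asking, set unused channel bits to zero.
- As responder at a reached link, answer with the roundings of the true inputs of the gate named.
- Play all their decisions that belong to secret links independently and uniformly, unless the move is needed for asking.
- Play a fixed action at every other move.

At most one link ends the descent, so these instructions never conflict.

**Lemma 7** *If $C'$ is large enough, then for large $N$ the honest strategy of the root's winner guarantees that player $\mathbf E[V_1]\ge9/10$.*

**Proof:** Let one player be honest and let the other use any pure strategy. Condition on reaching a given context of level $l$. Replace $V_{l+1}$ by the indicator of winning the child context. We show that an honest owner then scores at least $b-\tau$ in expectation, and that any owner facing the honest player scores at most $b+\tau$. Here $\tau=O(\gamma\log^6N)$.

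*Decision link.* The draw of $\alpha$ is independent of all earlier moves. If $b=0$, at least one announced bit is false, so no owner wins the child with probability above $1-1/\lambda$. An honest owner wins it with probability 1 if $b=1$, and $1-1/\lambda$ if $b=0$. Both claims follow.

*Secret link, honest responder.* Condition also on all moves before the draw of $e$, which fixes $x$. The owner picks $v$ before the direction is drawn, and cannot gain by failing to ask. The expected score is thus at most the sum over $e$ of the largest total of the forward and backward entries at a common $v$.

For $0<e<D$, the values $a_x$ and $(Wa)_x$ in these two entries are both within $O(\gamma)$ of $y^e_x$. The total is therefore $O(R\gamma)$.

For $e=0$, the total is 0 if $v$ is the rounding of $y^0_x$. Otherwise it is at most $64(2R)^2-256R^2=0$.

For $e=D$, the total is $\operatorname{dec}(v)-64(y^D_x-v)^2+O(R\gamma)$. By regularity, $\operatorname{dec}(v)\ne b$ forces $|y^D_x-v|\ge1/8$, so this is at most $b+O(R\gamma)$. The sum over all layers is at most $b+O(DR\gamma)$.

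*Secret link, honest owner.* Fix all randomness of the play except the draws for $X$, $e$ and the direction. The responder does not see $X$ before answering, and the owner's play in earlier links does not use it. So whether the context is reached is already determined. When it is reached, no earlier link asks, and $x$ is uniform.

In the cases where the owner asks, the descent has ended. Everything the responder sees before answering then depends on the remaining draws only through the gate. The answer $a$ is therefore a function of the gate.

Each gate is asked about in four equally likely cases, two forward and two backward. Let $y$ be its true pair of inputs. The four entries sum to
$$64\big(\|a-y\|^2-\|Wa-Wy\|^2\big)+O(R\gamma)=O(R\gamma),$$
because $W$ is orthogonal. The entry for forward with $e=D$ is $b$, and the entry for backward with $e=0$ is 0. So the expected score is $b\pm O(DR\gamma)$.

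It remains to undo the replacement. For either player, $V_l$ depends on $V_{l+1}$ only when play passes to a child. It then does so affinely, with a positive slope at most $\beta=O(\log^{11}N)$. Let $\tau_l\ge0$ bound, over all reachable contexts of level $l$, the shortfall of the honest player's conditional expected score below the indicator of winning that context. We may take $\tau_{k+1}=0$ and $\tau_l=\tau+\beta\tau_{l+1}$. Since $\beta$ does not depend on $\gamma$, a large $C'$ gives $\tau_1\le1/10$. ∎

### A.6 The Lower Bound

**Proof of Theorem 3:** We inserted at most $5k\le5d$ moves, each of polylogarithmic size. Every chain of $G_N$ is a chain of $G'_N$ of at least the same weight.

Conversely, take a chain of $G'_N$. Delete the inserted moves from its links and discard empty links. In each pair $(t,t')$, replace any inserted decision by its host. The result is a chain of $G_N$, and each size and capacity has fallen by at most a polylogarithmic factor. This proves the first property.

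Player 1's score $V_1$ is bounded in magnitude by some $B=(\log N)^{O(1)}$. Set $u_1=1/2+V_1/(2B)$. By Lemma 7, the expected score of player 1 at equilibrium is at least $9/10$ if player 1 wins the root, and at most $1/10$ otherwise. An estimate of the value to within $1/(10B)$ therefore identifies the root's winner.

Each payoff $u_1(z)$ is a known function of $z$ and of the winner of at most one context of level $k+1$. A query thus reads at most one share of the composed sharing.

Put $q_l=\lfloor n_lN^{-\delta/(2k)}\rfloor$. For large $N$, Lemmas 4 and 5 show that the sharing of link $l$ is $(q_l,N^{-E-1})$-private. For the comb sharing, this uses the fact that a binary share reveals no more than one entry of $y^0$. Link $l$ has $n_l(\log N)^{O(1)}$ binary shares. Applying Lemma 6 from the last link to the first, the composed sharing is
$$\Big(\prod_lq_l,\ N^{-1}(\log N)^{O(1)}\Big)\text{-private}.$$
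Since $\prod_lq_l\ge N^{E-\delta}$ for large $N$, no algorithm making fewer than $N^{E-\delta}$ queries can identify each possible winner with probability $2/3$. Taking $C$ large enough completes the proof. ∎
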